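# THE DISCRETE PROJECTIVE SUMT METHOD WITH THE BEST STEP SIZES: A SHARP BOUND FOR SELF-CONCORDANT BARRIERS

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of steps required by the discrete Projective SUMT (primal affine scaling) method, with the best possible step sizes, is determined up to absolute constants. The worst case is taken over convex programs with $m\ge 2000$ constraints and a self-concordant logarithmic barrier. Reducing the optimality gap by the factor $e^{-L}$, $L\ge2$, from a point of eccentricity at most $\mu$ takes $\Theta\big(mL^2/\ln(1+L/\mu)\big)$ steps. From an exact barrier minimizer the count is $\Theta(mL^2/\ln L)$, against $O(\sqrt m\,(L+\ln m))$ for the ordinary barrier method. The lower bound comes from an explicit family of nonlinear problems in three variables. For a start at a barrier minimizer, the effect of up to $L/2-1$ exact recenterings is also determined.

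## 1. The Discrete Projective SUMT Method

Let $c\ne0$, let $g_1,\dots,g_m$ be concave, and consider the problem

$$\text{minimize } f(x)=c^Tx\quad\text{over } R=\{x\in E^n\mid g_i(x)\ge0,\ i=1,\dots,m\}.$$

Write $f^*$ for the optimal value and call $f(x)-f^*$ the gap. On the set $R^0$ where every $g_i$ is positive, put

$$B(x)=-\sum_{i=1}^m\ln g_i(x),\qquad V(x)=\nabla^2B(x).$$

The barrier minimizers, that is, the minimizers of $tf+B$ for $t\ge0$, move according to $dx/dt=-V(x)^{-1}c$. The continuous Projective SUMT method of [McCormick 1986] follows this equation from an arbitrary $x_0\in R^0$. A discrete version takes steps

$$x_{k+1}=x_k-t_kV(x_k)^{-1}c,\qquad t_k>0,\quad x_{k+1}\in R^0. \tag{1.1}$$

For linear constraints the direction is that of [Dikin 1967].

McCormick proposed one rule for $t_k$, and questioned whether any discrete version would improve on the ordinary barrier method. Here all sequences satisfying (1.1) are admitted. The steps may go arbitrarily near the boundary and may be chosen with full knowledge of the problem.

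Since the starting point is arbitrary, a measure of its quality is needed. Define the *eccentricity* of $x\in R^0$ by

$$\operatorname{ecc}(x)=1+\frac1m\max\{\nabla B(x)^T(x-u)\mid u\in R,\ f(u)\le f(x)\}. \tag{1.2}$$

It is at least 1, and equals 1 at every barrier minimizer. For linear constraints it is the largest average of the ratios $g_i(u)/g_i(x)$ over the points $u$ in (1.2).

It will be shown that, for self-concordant $B$, $m\ge2000$ and $L\ge2$, the number of steps needed in the worst case to multiply the gap by $e^{-L}$, starting with $\operatorname{ecc}(x_0)\le\mu$, has the order

$$\frac{mL^2}{\ln(1+L/\mu)}. \tag{1.3}$$

This is of order $mL^2/\ln L$ when $\mu=1$, and of order $m\mu L$ when $\mu\ge L$.

Occasional returns to the barrier trajectory can be treated at the same time. A *recentering* replaces the current point $x$ by the minimizer of $B$ over $\{u\in R^0\mid f(u)\le f(x)\}$. That point has eccentricity 1. A *run with $K$ stages* consists of steps (1.1) and at most $K-1$ recenterings, made at any chosen times. Only the steps are counted.

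### Example

Let $a\ge400$ be an integer and let $0<\alpha\le1/10$. In three scalar variables $(x,y,z)$, with $y>0$, consider

$$\begin{aligned}\text{minimize } y\quad\text{subject to}\quad & g=y^\alpha-z-x^2/y\ge0,\\ & x\ge0\ \ (2a\text{ copies}),\\ & z\ge0\ \ (2a\text{ copies}),\\ & y\ge0\ \ (\text{one or more copies}).\end{aligned} \tag{1.4}$$

The infimum is zero. Put $v=x^2/y$ and $w=y^\alpha$, so that $w=g+v+z$. The partial derivatives of the barrier satisfy

$$B_x=\frac{2x}{yg}-\frac{2a}{x},\qquad B_z=\frac1g-\frac{2a}{z},\qquad B_y<0. \tag{1.5}$$

For $\mu\ge1$, let $p_\mu(y)$ be the point with second coordinate $y$ at which

$$v=ag,\qquad z=2a\mu g,\qquad g=y^\alpha/(1+a+2a\mu).$$

By (1.5), the points $p_1(y)$ are the barrier minimizers, and a recentering sends $(x,y,z)$ to $p_1(y)$.

The example is motivated as follows. Near the barrier trajectory, a straight step that lowers $y$ by a fraction $\tau$ loses a fraction of order $a\tau^2$ of the ratio $\kappa=2ag/z$. The differential equation restores only a fraction of order $\alpha\tau$. The curvature of $y^\alpha$ causes a further absolute loss of order $a\alpha\tau^2$, which becomes dominant when $\kappa<\alpha$. A run from $p_1(1)$ can therefore afford a total $\sum a\tau_k^2$ of order $\ln(1/\alpha)+\alpha L$. Taking $\alpha$ near $1/L$ makes this allowance $\ln L$. The next section proves this for steps of every length.

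## 2. A Lower Bound for All Step Sizes

The first five assumptions are those of [McCormick 1986]. The problem functions are required here to be defined only on an open convex set containing the closed set $R$.

**Assumption 1.** Some point satisfies all the constraints strictly.

**Assumption 2.** Each $g_i$ is concave and of class $C^2$.

**Assumption 3.** The optimal set is nonempty and compact. (It follows that $f$ has compact level sets in $R$.)

**Assumption 4.** The matrix $V$ is positive definite throughout $R^0$.

**Assumption 5.** At each feasible point the binding constraints have linearly independent gradients.

The last assumption is the one under which the barrier method has its usual complexity bound [Nesterov and Nemirovskii 1994].

**Assumption 6.** The function $B$ is self-concordant. That is, it is of class $C^3$ and $|D^3B[h,h,h]|\le2(D^2B[h,h])^{3/2}$ on $R^0$ for every $h$.

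Problem (1.4) will be analyzed first, and then altered slightly so that all six assumptions hold. The first lemma is an instance of the compatibility argument of Nesterov and Nemirovskii.

**Lemma 1.** The function $F=-\ln g-\ln y$ of (1.4) is self-concordant.

*Proof:* Differentiate along a direction $h$, and put $A=|Dg|/g$, $C=|h_y|/y$, $H=-D^2g/g$. Direct calculation gives

$$D^3v=-3(h_y/y)D^2v,\qquad D^3w=(\alpha-2)(h_y/y)D^2w.$$

Since $D^2v\ge0\ge D^2w$, it follows that $|D^3g|\le3CHg$. Scale $h$ so that $D^2F=A^2+H+C^2=1$. Then

$$|D^3F|\le2A^3+3AH+3CH+2C^3=(A+C)\big[3-(A+C)^2\big]\le2.\qquad\blacksquare$$

The following notation is used in the rest of this section. At a strictly feasible point of (1.4), put

$$\lambda=ag/v,\qquad\kappa=2ag/z,\qquad q=x/y.$$

Let $\Omega$ be the set of such points with $\lambda\le1$ and $\kappa\le1$. At $p_\mu(y)$ the values are $\lambda=1$ and $\kappa=1/\mu$.

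A superscript $+$ marks values after one step (1.1). Write

$$x^+=x(1+\xi),\qquad y^+=y(1-\tau),\qquad z^+=z(1+\zeta).$$

Every step lowers the objective, so $0<\tau<1$. Finally put

$$\omega=1-q/q^+,\qquad\beta=1-\alpha\tau-(1-\tau)^\alpha .$$

The binomial series gives

$$\beta\ge\alpha(1-\alpha)\tau^2/2\ge0.45\,\alpha\tau^2. \tag{2.1}$$

**Lemma 2.** Every step (1.1) from a point of $\Omega$ ends in $\Omega$. It satisfies $0<\omega<\tau$, $\ z^+\ge ze^{-3\alpha\tau}$, and

$$\kappa^+(1+a\omega^2)+2a\beta\le\kappa(1+3\alpha\tau). \tag{2.2}$$

*Proof:* Let $\psi g$ be the change in the linearization of $g$ over the step:

$$\psi g=-\alpha\tau w-\zeta z-v(2\xi+\tau).$$

The $x$ and $z$ components of $c$ vanish. Hence (1.1) says that the linearized changes of $B_x$ and $B_z$ are zero. By (1.5) these two conditions read

$$\psi-\tau=(1+\lambda)\xi,\qquad\psi=\kappa\zeta. \tag{2.3}$$

Eliminating $\xi$ and $\zeta$ gives

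$$\psi\Big[g+\frac z\kappa+\frac{2v}{1+\lambda}\Big]=\tau\Big[\frac{v-ag}{1+\lambda}-\alpha w\Big]. \tag{2.4}$$

In particular $\psi\le\tau/2$, and so $\xi<0$.

Suppose $\psi<0$. In $\Omega$ one has $v-ag\ge0$ and

$$w=z+(a+1)g+(v-ag)\le2z+(v-ag).$$

Therefore (2.4) yields

$$0<|\zeta|z=|\psi|z/\kappa\le\tau\big[2\alpha z-0.4(v-ag)\big].$$

This shows that $|\zeta|\le2\alpha\tau$ and that $v-ag\le z/2$. The latter gives $v\le z$, hence $\kappa\le2\lambda$, hence $|\psi|\le4\alpha\lambda\tau$. Whatever the sign of $\psi$, it has now been shown that

$$\zeta\ge-2\alpha\tau\ge-1/5,\qquad\psi\ge-\lambda\tau/2. \tag{2.5}$$

Thus $1/(1+\zeta)\le1+3\alpha\tau$, which proves the bound on $z^+$.

Put $\delta=\xi+\tau$. By (2.3) and (2.5),

$$\delta=\frac{\psi+\lambda\tau}{1+\lambda}\ge\frac{\lambda\tau}4>0. \tag{2.6}$$

Since $q/q^+=(1-\tau)/(1+\xi)$ and $\xi<0$, it follows that $\omega=\delta/(1+\xi)$ and $0<\omega<\tau$.

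The exact values after the step are $w^+=w(1-\alpha\tau-\beta)$ and

$$v^+=\frac{v(1+\xi)^2}{1-\tau}=v(1+2\xi+\tau)+\frac{v\delta^2}{1-\tau}.$$

Consequently

$$g^+=g(1+\psi)-\beta w-\frac{v\delta^2}{1-\tau},\qquad\text{where}\quad\frac{v\delta^2}{1-\tau}=v^+\omega^2. \tag{2.7}$$

To show that $\lambda^+\le1$, put $X=1-\tau$. Then $1+\xi=X+\delta$ and $1+\psi=1-\lambda+\lambda X+(1+\lambda)\delta$. Using (2.7), then $\lambda(1+\lambda)\le2$, and finally (2.6),

$$\begin{aligned}\frac Xv\,(v^+-ag^+)&\ge(X+\delta)^2+a\delta^2-\lambda X(1+\psi)\\&\ge(1-\lambda)(X^2-\lambda\tau X)+(1+a)\delta^2\\&\ge-(\lambda\tau)^2/4+(1+a)\delta^2\ \ge\ (a-3)\delta^2\ \ge\ 0.\end{aligned}$$

Now insert $v^+\ge ag^+$ in (2.7), multiply by $2a/z^+$, and use $z^+<w^+<w$. The result is

$$\kappa^+(1+a\omega^2)+2a\beta\le\kappa\,\frac{1+\kappa\zeta}{1+\zeta}.$$

The right side is at most $\kappa$ if $\zeta\ge0$, and at most $\kappa(1+3\alpha\tau)$ if $\zeta<0$. This proves (2.2). The right side is also at most 1, because

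$$(1+\zeta)-\kappa(1+\kappa\zeta)=(1-\kappa)\big[1+(1+\kappa)\zeta\big]\ge0.$$

Hence $\kappa^+\le1$. $\blacksquare$

The next lemma sums (2.2) along a run in two different ways.

**Lemma 3.** Let $K\ge1$ be an integer, $L\ge K$ and $\mu\ge1$, and suppose that $K=1$ or $\mu=1$. Put $\sigma=L/K$ and $\alpha=1/(10\sigma)$. If a run on (1.4) with $K$ stages and $N$ steps starts at $p_\mu(1)$ and reaches $y\le e^{-L}$, then

$$N\ge\frac{aL^2}{3400\,K\ln(1+\sigma/\mu)}.$$

*Proof:* Stop the run when it first reaches $y\le e^{-L}$, and shorten the last step so that equality holds. Put $\ell_k=-\ln(1-\tau_k)$. Recenterings do not change $y$, so

$$\sum\ell_k=L,\qquad3\alpha\sum\tau_k\le3\alpha L=0.3K.$$

Every stage begins at some $p_\mu(y)$, so Lemma 2 applies to every step. Moreover $\kappa\le1.35/\mu$ throughout. If $\mu=1$ this follows from $\kappa\le1$. If $K=1$ it follows from (2.2) and $e^{0.3}<1.35$.

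By (2.2), $2a\beta\le\kappa-\kappa^++3\alpha\tau\kappa$ at each step. Summing over all stages gives $2a\sum\beta_k\le1.5K/\mu$, that is,

$$\sum\beta_k/\alpha\le7.5L/(a\mu). \tag{2.8}$$

Call a step *long* if $\tau>1/2$, and *short* otherwise. By (2.2), $\beta\le0.65/a$, so $e^{-\alpha\ell}=1-\alpha\tau-\beta\ge0.89$. For a long step $\tau\le0.722\,\ell$, and therefore

$$\beta=1-e^{-\alpha\ell}-\alpha\tau\ge\alpha\ell e^{-\alpha\ell}-\alpha\tau\ge\alpha\ell/6.$$

With (2.8) and $a\ge400$ this gives

$$\sum_{\text{long}}\ell_k\le45L/a\le L/8. \tag{2.9}$$

*Case 1: $\sigma/\mu<400$.* For short steps $\ell\le1.4\tau$, so (2.9) gives $\sum\tau_k\ge5L/8$. By (2.1) and (2.8), $\sum\tau_k^2\le17L/(a\mu)$. The Cauchy–Schwarz inequality yields $N\ge a\mu L/50$. In this case $\ln(1+\sigma/\mu)\ge\sigma/(67\mu)$, and the assertion follows.

*Case 2: $\sigma/\mu\ge400$.* For each step define $\pi=\tau$ if $\kappa^+\le\alpha$, and $\pi=\omega$ otherwise. Then $\omega\le\pi\le\tau$. With either definition,

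$$a\kappa^+\omega^2+0.9\,a\alpha\tau^2\ge0.45\,a\pi^2(\kappa^++\alpha).$$

Adding $\alpha$ to both sides of (2.2) and using (2.1) therefore gives

$$(\kappa^++\alpha)(1+0.45\,a\pi^2)\le(\kappa+\alpha)e^{3\alpha\tau}.$$

In each stage $\kappa+\alpha$ starts at $1/\mu+\alpha$ and stays above $\alpha$. Hence

$$\sum\ln(1+0.45\,a\pi_k^2)\le Q,\qquad\text{where}\quad Q=K\big[\ln(1+10\sigma/\mu)+0.3\big]. \tag{2.10}$$

Because $\sigma\ge\sigma/\mu\ge400$,

$$Q\le L/28,\qquad Q\le2K\ln(1+\sigma/\mu). \tag{2.11}$$

It remains to show that the $\pi_k$ account for most of the progress. Consider one stage. Let $i$ be its first iterate, and let $j$ be its last iterate with $\kappa_j>\alpha$. Such an iterate exists, since $\kappa_i=1/\mu>\alpha$. From $y=v/q^2$,

$$\ln(y_i/y_j)=2\ln(q_j/q_i)+\ln(v_i/v_j).$$

Each step adds $-\ln(1-\omega)\le-\ln(1-\pi)$ to $\ln q$. Also $v_i=z_i/(2\mu)$ and $v_j\ge ag_j>\alpha z_j/2$. By the bound on $z^+$ in Lemma 2,

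$$\ln(v_i/v_j)\le\ln(10\sigma/\mu)+3\alpha\sum_{i\le k<j}\tau_k.$$

The steps of the stage taken from iterate $j$ onward have $\ell_k=-\ln(1-\pi_k)$. Adding over the stages,

$$L\le Q+2\sum\big[-\ln(1-\pi_k)\big]. \tag{2.12}$$

Split the last sum into three parts.

(i) The long steps contribute at most $L/8$, by (2.9).

(ii) By (2.10) there are at most $3Q$ short steps with $a\pi_k^2>1$. Each contributes less than 1.

(iii) For the remaining short steps, $\ln(1+0.45\,a\pi_k^2)\ge a\pi_k^2/3$, so their values $\pi_k^2$ sum to at most $3Q/a$. Each contributes at most $2\pi_k$, and together they contribute at most $2\sqrt{3NQ/a}$.

Thus (2.12) gives

$$L\le L/4+7Q+4\sqrt{3NQ/a}.$$

By the first part of (2.11), $N\ge aL^2/(192Q)$. The second part completes the proof. $\blacksquare$

**Theorem 1.** Let $m\ge2000$ and $K\ge1$ be integers, let $L\ge2K$ and $\mu\ge1$, and suppose that $K=1$ or $\mu=1$. There is a problem in three variables with $m$ constraints, satisfying Assumptions 1–6, and a point $x_0$ with $\operatorname{ecc}(x_0)\le\mu$, which have the following property. Every run from $x_0$ with $K$ stages that multiplies the gap by $e^{-L}$ or less takes at least

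$$10^{-5}\,\frac{mL^2}{K\ln\big(1+L/(\mu K)\big)}$$

steps. When $\mu=1$, the point $x_0$ is a barrier minimizer.

*Proof:* Take $a=\lfloor m/4\rfloor-1$, so that $a\ge m/5\ge400$. Take $\alpha=K/(5L)$, which is the value in Lemma 3 when $L$ is replaced by $L/2$. Use enough copies of $y\ge0$ to give (1.4) exactly $m-2$ constraints, and start at $p_\mu(1)$.

By Lemma 2, neither $x/y$ nor $z/y^{3\alpha}$ decreases within a stage. The points $p_\mu(y)$ with $e^{-L}\le y\le1$ form a compact subset of the open positive orthant. Hence there is an $\eta>0$ such that $x,z>2\eta$ at these points, and at every iterate with $y\ge e^{-L}$ of every run with $K$ stages.

Add to (1.4) the two constraints $\gamma(x)\ge0$ and $\gamma(z)\ge0$, where

$$\gamma(t)=1-\big[\max(0,\,2-t/\eta)\big]^4 .$$

This function is concave and of class $C^3$. It vanishes at $\eta$ and equals 1 for $t\ge2\eta$.

On the new feasible set $x,z\ge\eta$ and $y^\alpha\ge\eta$. The set is therefore closed, and $y$ has compact level sets in it. Only $g$, $\gamma(x)$ and $\gamma(z)$ can be binding. Their gradients are then independent, since $\gamma'(\eta)>0$ and $\partial g/\partial y>0$. The logarithms of $x$, $y$ and $z$ make $V$ positive definite. Thus Assumptions 1–5 hold.

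Sums of self-concordant functions are self-concordant. In view of Lemma 1, Assumption 6 follows once $-\ln\gamma(t)-100\ln t$ is shown to be self-concordant. Only $\eta<t<2\eta$ needs checking. With $s=2-t/\eta\in(0,1)$, the function is, up to a constant,

$$-\ln(1-s)-\ln(1+s)+\chi(s),\qquad\chi(s)=-\ln(1+s^2)-100\ln(2-s).$$

Here $\chi''\ge25-2=23$ and $|\chi'''|\le200+4<2\cdot23^{3/2}$. So all three terms are self-concordant.

At the starting point the new constraints do not affect $\nabla B$. There $B_x=0$, $B_y<0$ and $B_z=2a(\mu-1)/z$. Hence its eccentricity is at most $1+2a(\mu-1)/m\le\mu$, and it is a barrier minimizer when $\mu=1$.

The point $p_\mu(e^{-L})$ is feasible, so $0<f^*\le e^{-L}$. A run that achieves the required gap therefore reaches $y\le2e^{-L}\le e^{-L/2}$. Truncate it at $y=e^{-L/2}$. The two barriers agree wherever $x,z>2\eta$, and the new feasible set lies in the old one. By induction on the iterates, the truncated run is a run on (1.4).

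Lemma 3, with $L/2$ in place of $L$, now gives the stated bound with the constant $1/68000$. $\blacksquare$

## 3. A Matching Upper Bound

In this section the problem has any number of variables and satisfies Assumptions 1–4 and 6. Write $\|d\|_x=(d^TV(x)d)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. The following properties of self-concordant functions are standard.

**Lemma 4.** Let $x\in R^0$.

(a) If $\|d\|_x\le1/2$, then $x+d\in R^0$ and $\|\nabla B(x+d)-\nabla B(x)-V(x)d\|_x^*\le2\|d\|_x^2$.

(b) If $p\in R^0$ and $r=\|p-x\|_x$, then $[\nabla B(p)-\nabla B(x)]^T(p-x)\ge r^2/(1+r)$.

*Proof:* These follow from Theorem 4.1.5, Corollary 4.1.4 and Theorem 4.1.7 of [Nesterov 2004]. $\blacksquare$

**Lemma 5.** For $x\in R^0$ and $u\in R$,

$$\nabla B(x)^T(u-x)\le m, \tag{3.1}$$

$$\|u-x\|_x\le2m+2+\nabla B(x)^T(x-u). \tag{3.2}$$

*Proof:* Concavity gives $0\le g_i(u)\le g_i(x)+\nabla g_i(x)^T(u-x)$. Dividing by $g_i(x)$ and summing proves (3.1).

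Let $p=(x+u)/2$. By (3.1) at $p$, $\ \nabla B(p)^T(p-x)\le m$. Lemma 4(b) and $r^2/(1+r)\ge r-1$ then give

$$\tfrac12\|u-x\|_x-1\le m+\tfrac12\nabla B(x)^T(x-u).\qquad\blacksquare$$

The steps in the next theorem have constant local length. They are long enough that the bound on the eccentricity grows from $\mu$ to order $\mu+L$ during the run. Permitting this growth is what saves the logarithm in (1.3).

**Theorem 2.** Let Assumptions 1–4 and 6 hold, let $L\ge1$, and let $\operatorname{ecc}(x_0)\le\mu$. Put

$$N=\Big\lceil\frac{400\,mL^2}{\ln(1+L/\mu)}\Big\rceil,\qquad h^2=\frac{\ln(2+L/\mu)}{20N}.$$

After $N$ steps (1.1) with $t_k=h/\|c\|_{x_k}^*$,

$$f(x_N)-f^*\le e^{-L}\big[f(x_0)-f^*\big].$$

*Proof:* Put $d_k=x_{k+1}-x_k$ and $\Delta_k=f(x_k)-f^*$. Then

$$\|d_k\|_{x_k}=h,\qquad t_k(\Delta_k-\Delta_{k+1})=h^2. \tag{3.3}$$

Since $N\ge400L$, one has $h\le1/2$, and the iterates stay in $R^0$. By Lemma 4(a),

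$$\nabla B(x_{k+1})=\nabla B(x_k)-t_kc+e_k,\qquad\|e_k\|_{x_k}^*\le2h^2.$$

Hence

$$\nabla B(x_k)=-T_kc+E_k,\qquad T_k=\sum_{i<k}t_i,\qquad E_k=\nabla B(x_0)+\sum_{i<k}e_i. \tag{3.4}$$

The level sets $S_k=\{u\in R\mid f(u)\le f(x_k)\}$ decrease with $k$. Define

$$\rho_k=\max_{u\in S_k}\|u-x_k\|_{x_k},\qquad M_k=m\mu+4h^2\sum_{i<k}\rho_i.$$

By (1.2) and (3.1), the linear function $\nabla B(x_0)^Tu$ varies by at most $m\mu$ over $S_0$. The function $e_i^Tu$ varies by at most $4h^2\rho_i$ over $S_i$. Therefore $E_k^Tu$ varies by at most $M_k$ over $S_k$.

For $u\in S_k$, (3.4) now gives $\nabla B(x_k)^T(x_k-u)\le M_k$. By (3.2), $\rho_k\le2m+2+M_k\le5M_k$. Thus $M_{k+1}\le(1+20h^2)M_k$, and

$$M_N\le m\mu\,e^{20Nh^2}=m(2\mu+L). \tag{3.5}$$

Suppose, for a contradiction, that $\theta=\Delta_N/\Delta_0>e^{-L}$. Let $x^*$ be optimal. Three estimates are needed.

First, (3.1) and (3.4) give

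$$T_N\Delta_N=[\nabla B(x_N)-E_N]^T(x^*-x_N)\le m+M_N. \tag{3.6}$$

Second, let $u=x^*+\theta(x_0-x^*)$. Then $f(u)=f(x_N)$, and $g_i(u)\ge\theta g_i(x_0)$ for each $i$. Convexity of $B$ and (3.4) give

$$B(x_N)\le B(u)+M_N\le B(x_0)+mL+M_N. \tag{3.7}$$

Third, again by convexity,

$$\begin{aligned}B(x_N)-B(x_0)&\ge\sum_{k<N}\nabla B(x_k)^Td_k\\&=\sum_{k<N}T_k(\Delta_k-\Delta_{k+1})+\nabla B(x_0)^T(x_N-x_0)+\sum_{i<N}e_i^T(x_N-x_{i+1})\\&\ge\sum_{k<N}T_k(\Delta_k-\Delta_{k+1})-M_N.\end{aligned} \tag{3.8}$$

Summation by parts and (3.3), followed by (3.5)–(3.8), yield

$$\begin{aligned}\sum_{k<N}t_k\Delta_k&=Nh^2+T_N\Delta_N+\sum_{k<N}T_k(\Delta_k-\Delta_{k+1})\\&\le Nh^2+m+mL+3M_N\ \le\ 8m(\mu+L).\end{aligned}$$

On the other hand,

$$\sum_{k<N}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\le\ln\frac{\Delta_0}{\Delta_N}<L.$$

By (3.3), the $k$th terms of these two sums have product $h^2$. The Cauchy–Schwarz inequality gives $N^2h^2<8m(\mu+L)L$, that is,

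$$N<\frac{160\,m(\mu+L)L}{\ln(2+L/\mu)}.$$

For $s>0$ one has $(1+1/s)\ln(1+s)\le1+\ln(1+s)\le2.5\ln(2+s)$. Taking $s=L/\mu$ gives $N<400\,mL^2/\ln(1+L/\mu)$, contrary to the definition of $N$. $\blacksquare$

**Corollary 1.** Consider problems with $m\ge2000$ constraints that satisfy Assumptions 1–6. In the worst case, the least number of steps that multiplies the gap by $e^{-L}$ or less is, up to absolute constant factors,

(a) $mL^2/\ln(1+L/\mu)$, for runs without recentering from points of eccentricity at most $\mu$, where $\mu\ge1$ and $L\ge2$;

(b) $mL^2/[K\ln(1+L/K)]$, for runs with $K$ stages from a barrier minimizer, where $1\le K\le L/2$.

*Proof:* The lower bounds are Theorem 1. The upper bound in (a) is Theorem 2. For (b), apply Theorem 2 in each stage, with $\mu=1$ and with $L/K$ in place of $L$. $\blacksquare$

## 4. Discussion

From a point of eccentricity $\mu$, the two-phase barrier method of [Nesterov and Nemirovskii 1994, Chapter 3] achieves the same reduction of the gap in $O(\sqrt m\,[L+\ln(m\mu)])$ Newton steps. To see this, apply it to the level set $S_0$, starting from the point reached by one step of local length $1/2$. In the norm at $x_0$, the set $S_0$ contains the ball of radius $1/2$ about that point, and by (3.2) it has diameter $O(m\mu)$.

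Corollary 1 therefore confirms McCormick's doubt, in the worst case, for every method of the form (1.1). The dependence on $m$ is squared, the dependence on $L$ is almost squared, and $\ln\mu$ is replaced by $\mu$. In particular, no step-size rule has a bound of the form $C(m)L$, even from a barrier minimizer, where the continuous method traces the barrier trajectory itself. By part (b), a bound $O(mL)$ is restored by a number of recenterings proportional to $L$, and by no number of smaller order.

The closest earlier negative results are [Vanderbei 1995], for a semi-infinite linear program, and [Muramatsu 1998], for a semidefinite program. They show that affine scaling with particular step rules can converge to a nonoptimal point of a curved boundary. The loss of slack used in Section 2 is of the same kind. Theorem 1 differs in covering all step sizes, in allowing an exactly centered start, and in giving the correct order of the count.

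[Megiddo and Shub 1989] showed that continuous affine scaling paths from suitable starting points can pass near every vertex of a Klee–Minty cube. The lower bounds of [Todd and Ye 1996] and [Allamigeon, Gaubert and Vandame 2022] concern primal-dual or path-following methods, and do not exceed the order of the barrier method's bound. The use of repeated constraints to position the barrier trajectory is taken from [Deza, Nematollahi and Terlaky 2008].

The closest positive result is the $O(mL^2)$ bound of [Monteiro, Adler and Resende 1990] for the primal-dual affine scaling direction in linear and convex quadratic programming. The idea of taking short steps and letting their second-order errors accumulate without correction comes from that paper. Very short primal steps were analyzed in [Tseng and Luo 1992]. Equation (3.4) is a discrete form of the fact that $\nabla B$ maps the continuous paths to straight lines [Bayer and Lagarias 1989]. Other directions in the spirit of affine scaling do attain the barrier method's complexity [Renegar and Sondjaja 2014].

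Several limits should be noted. The problem in Theorem 1 depends on the required accuracy, and no attempt has been made to reduce the constants or the threshold on $m$. The theorem does not cover methods that leave the direction $-V^{-1}c$, such as higher-order integration formulas, and nothing is claimed about the acceleration procedure of [McCormick 1989]. Finally, the example is nonlinear. Theorem 2 applies to linear programs, but whether (1.3) is sharp for them is not settled here.
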